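\documentclass[letterpaper,10pt]{article}
\usepackage[total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setP}{\mathcal{P}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\dbar}{\bar{d}}
\newcommand{\zbar}{\bar{z}}
\newcommand{\ybar}{\bar{y}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Homogeneous Formulations of Convex Quadratically Constrained Programs Need Cones or Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly convex Quadratic Program (QP) can be embedded, using one more variable, in a homogeneous QP that is feasible at the origin and whose solution either solves the QP or reveals its infeasibility. We ask whether convex Quadratically Constrained QPs (QCQPs) can be embedded in their own class in the same way, and show that this requires exponential size. Suppose the new convex QCQP has $N$ variables, has coefficients of degree $k$ in the original data, and determines the optimal value through a locally Lipschitz function. If it is always feasible at the origin, or if it always has Lagrange multipliers, then for $m\le n$ ellipsoidal constraints in $\R^n$ we prove $Nk\ge m2^{m-1}\binom{n+1}{m}$. The bound holds locally in the data, and is locally attained up to a factor $2(n+1)$. With second-order cones, one additional variable is enough. The proof rests on a stability theorem for convex QCQPs that gives a Lipschitz estimate for solutions without a Slater point, uniqueness or a second-order condition.
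\end{abstract}

\section{Introduction}\label{sec:intro}

Convex Quadratically Constrained Quadratic Programs (QCQPs) arise in Model Predictive Control (MPC) when the terminal set is an ellipsoid or the inputs are bounded in norm. They are also the node problems of Branch \& Bound for mixed integer versions of such controllers. In both settings a solver receives a stream of instances with changing data, some of which are infeasible. One would like a single solve to settle both feasibility and optimality.

Homogeneous embeddings are the usual way to achieve this. The self-dual embedding of a linear program is again a linear program~\cite{YTM}. Its extension to monotone complementarity problems~\cite{AY} underlies current methods for Quadratic Programs (QPs) and quadratic cone programs~\cite{ODon,EIQP,CSO}, but the embedded problem is nonlinear and needs its own algorithm. Strictly convex QPs can be treated within their own class, by nonnegative least squares~\cite{Bemporad} or by the Homogeneous QP (HQP) of Raghunathan~\cite{Rag}. The HQP has one additional variable, is feasible at the origin and always has Lagrange multipliers. It can therefore be given to an ordinary QP solver, with no Second-Order Cone Program (SOCP) involved. In a related direction, semidefinite programs~\cite{Ramana} and, recently, SOCPs~\cite{Hu} have been shown to have exact duals of polynomial size within their own classes.

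Convex QCQPs lie between QPs and SOCPs, and so we ask whether cones can be avoided for them too. Homogenizing a quadratic constraint produces a second-order cone. This rules out only one construction, since a reformulation is free to add variables, use dual information and change the objective.

We show that every such reformulation is large. We measure size by $Nk$, where $N$ is the number of variables and $k$ is the degree of the coefficients as polynomials in the data. The number of constraints is unrestricted. The reformulation must determine the optimal value in a locally Lipschitz way, and must keep just one of two properties of the HQP: feasibility of the origin, or existence of multipliers. The results are: (i) for a family with $m$ variables and $m$ constraints in which only the right-hand sides vary, $Nk\ge 2^{m-1}$, while an SOCP achieves $Nk=m+1$; (ii) for $m\le n$ ellipsoids in $\R^n$, $Nk\ge m2^{m-1}\binom{n+1}{m}$; and (iii) the second bound is locally sharp up to a factor $2(n+1)$. We know of no earlier lower bound for such embeddings. Extension complexity~\cite{Yann} does not supply one, because each feasible set here already has a small description. The difficulty lies in the dependence on the data.

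The main tool is a stability theorem for convex QCQPs. Hoffman's error bound~\cite{Hoffman} extends to convex quadratic inequalities under the Slater condition~\cite{LuoLuo}, and otherwise holds only with a H\"older exponent~\cite{WangPang}. Lower semicontinuity of such feasible sets in the right-hand side is classical~\cite{Bank}. The standard Lipschitz estimates for optimal solutions assume either polyhedral constraints (see~\cite{Klatte}) or a constraint qualification together with a second-order condition~\cite{Robinson,BS}. We prove a Lipschitz estimate without these assumptions, at all data outside the zero sets of certain minors. When only right-hand sides vary, the existence of a multiplier suffices.

The lower bounds follow because the optimal value of a QCQP behaves like a square root at the boundary of the feasible data. Some minor of the reformulation must then vanish on that boundary, which has exponential degree. Comparing a determinant with the algebraic boundary of a set is a known way to obstruct linear matrix inequality representations~\cite{NPS,Nie}, and we borrow this last step from that work.

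The rest of the paper proceeds as follows. \S\ref{sec:form} defines the problem and the admissible formulations. \S\ref{sec:cone} gives the formulation with cones. The stability theorem is proved in \S\ref{sec:stab} and the bounds on size in \S\ref{sec:size}. \S\ref{sec:ex} examines the hypotheses on examples, and \S\ref{sec:concl} concludes.

\emph{Notation}. Norms and distances are Euclidean, and $a_+=\max\{a,0\}$. For a subspace $W$, we write $W^\perp$ for its orthogonal complement and $\Pi_W$ for the orthogonal projector onto it. For a symmetric matrix, $A\succeq0$ and $A\succ0$ mean positive semidefinite and positive definite. Gradients are taken in the decision variables.

\section{Problem Formulation}\label{sec:form}

We study the family of problems
\begin{equation}\label{qcqp}
\begin{aligned}
v(d)=\min_{y\in\R^n}\;& g(y):=\half y^TCy+c^Ty\\
\text{s.t.}\;& q_i(y,d):=\half y^TP_iy+a_i^Ty+r_i\le0,\quad i=1,\dots,m,
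\end{aligned}
\end{equation}
where $C\succ0$ and $c$ are fixed. The \emph{data} $d$ list those coefficients of the constraints that vary. They range over an open set $\setD$ on which all $P_i\succeq0$. Let $\setD_f\subseteq\setD$ be the set of data for which~\eqref{qcqp} is feasible.

A \emph{formulation} of~\eqref{qcqp} on $\setD$ is a family
\begin{equation}\label{form}
\vhat(d)=\inf_{z\in\R^N}\; p_0(z,d)\quad\text{s.t.}\quad p_i(z,d)\le0,\quad i=1,\dots,M,
\end{equation}
with $p_i(z,d)=\half z^TH_i(d)z+b_i(d)^Tz+\gamma_i(d)$, that satisfies the three assumptions below. A linear equation counts as two inequalities. We write $Z(d)$ for the set of minimizers of~\eqref{form}. A \emph{multiplier} at $d$ is a vector $\lambda\ge0$ such that $p_0(z,d)+\sum_{i\ge1}\lambda_ip_i(z,d)\ge\vhat(d)$ for all $z$.

\begin{assumption}\label{as:convex}
The entries of $H_i,b_i,\gamma_i$ are real polynomials in $d$ of degree at most $k$, and $H_i(d)\succeq0$ on $\setD$, for $i=0,\dots,M$.
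\end{assumption}

\begin{assumption}\label{as:exact}
$Z(d)\neq\emptyset$ for $d\in\setD_f$. There is a function $R$ with $R(d,z)=v(d)$ for all $d\in\setD_f$ and $z\in Z(d)$, which is locally Lipschitz on an open set containing these pairs.
\end{assumption}

\begin{assumption}\label{as:hom}
At least one of the following holds: (a) $z=0$ is feasible in~\eqref{form} for every $d\in\setD$; (b) problem~\eqref{form} has a multiplier at every $d\in\setD_f$.
\end{assumption}

The \emph{size} of the formulation is $Nk$. Assumption~\ref{as:exact} asks only for the optimal value. If a minimizer of~\eqref{qcqp} can be recovered by a locally Lipschitz map, we obtain $R$ by composing that map with $g$. The objective of~\eqref{form} may be linear or zero, and $Z(d)$ may be unbounded. We do not require~\eqref{form} to report infeasibility, and its coefficients may involve arbitrarily large constants that depend on $\setD$.

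\section{Homogeneous Formulation with Cones}\label{sec:cone}

For comparison, we first apply the construction of~\cite{Rag} to~\eqref{qcqp}. Fix $\theta>c^TC^{-1}c$, abbreviate $\sigma_i=-(a_i^Ty+r_i\tau)$, and consider
\begin{equation}\label{hsocp}
\begin{aligned}
\min_{y,\tau}\;&\half y^TCy+\tau c^Ty+\tfrac{\theta}{2}(\tau^2-2\tau)\\
\text{s.t.}\;& y^TP_iy\le2\tau\sigma_i,\quad \sigma_i\ge0,\quad\tau\ge0,\qquad i=1,\dots,m.
\end{aligned}
\end{equation}
The objective is strictly convex, the constraints are rotated second-order cones, and the origin is feasible. The following is a routine extension of~\cite[Theorems~1--2]{Rag}.

\begin{theorem}\label{thm:cone}
If~\eqref{qcqp} is infeasible, the minimizer of~\eqref{hsocp} is $0$. Otherwise the minimizer has $\tau>0$, and $y/\tau$ solves~\eqref{qcqp}.
\end{theorem}
\begin{proof}
For $\tau=0$ the objective is nonnegative and vanishes only at $y=0$. For $\tau>0$, the point $(\tau u,\tau)$ is feasible exactly when $u$ is feasible in~\eqref{qcqp}. Its objective is $\half\tau^2(\theta+2g(u))-\theta\tau$, and $\theta+2g(u)\ge\theta-c^TC^{-1}c>0$. The minimum over $\tau>0$ is attained and equals $-\theta^2/(2\theta+4g(u))$. This is negative and strictly increasing in $g(u)$.
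\end{proof}

If all $P_i=0$, then~\eqref{hsocp} is the HQP. It satisfies Assumptions~\ref{as:convex}--\ref{as:hom} with $N=n+1$, $k=1$ and $R=g(y/\tau)$. If the $P_i$ are fixed but nonzero, it is an SOCP with the same $N$, $k$ and $R$.

\section{Stability of Convex QCQPs}\label{sec:stab}

This section concerns~\eqref{form} alone and uses only Assumption~\ref{as:convex}. \S\ref{sec:reg} defines regular data, \S\ref{sec:eb} proves an error bound at such data, and \S\ref{sec:sol} applies it to minimizers.

\subsection{Regular Data}\label{sec:reg}

Let $G(d)$ be the matrix with $N$ columns obtained by stacking $H_i(d)$ and $b_i(d)^T$ for $i=0,\dots,M$. Call $\dbar\in\setD$ \emph{regular} if every minor of $G$, of any order, that vanishes at $\dbar$ vanishes identically. We use two standard facts.
\begin{enumerate}[(F1)]
\item If a smooth matrix $A(d)$ has constant rank near $\dbar$, its pseudoinverse is smooth there~\cite{GP}. Hence $\Pi_{\ker A(d)}$ is Lipschitz in $d$, and $\|u-\Pi_{\ker A(d)}u\|=O(\|A(d)u\|)$ uniformly for $d$ near $\dbar$.
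\item The signs of the minors of a matrix $G$ determine the ranks of its submatrices and the set of sign vectors $\{\operatorname{sign}(Gz):z\in\R^N\}$~\cite[Chapter~3]{OM}. For $G(d)$, these are therefore constant near a regular $\dbar$.
\end{enumerate}
For $I\subseteq\{0,\dots,M\}$ define
\[
W_I(d)=\{u\in\R^N: H_i(d)u=0,\ b_i(d)^Tu=0\ \text{ for all } i\in I\}.
\]
The functions $p_i(\cdot,d)$, $i\in I$, are constant along this subspace.

For the rest of \S\ref{sec:stab}, fix a regular $\dbar$ and a point $\zbar\in\R^N$, and put $h_i(d)=H_i(d)\zbar+b_i(d)$. Regularity does not keep the rank of these gradients constant, because they depend on $\zbar$. The first lemma bounds the effect of a change in rank by the curvature of the functions involved.

\begin{lemma}\label{lem:dep}
Let $I,B\subseteq\{0,\dots,M\}$ and $i\notin B$, and suppose
$h_i(\dbar)\in W_I(\dbar)^\perp+\operatorname{span}\{h_j(\dbar):j\in B\}$.
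There is a $\kappa$ such that, for all $d$ near $\dbar$ and all $s\in W_I(d)$ with $h_j(d)^Ts=0$ for $j\in B$,
\[
|h_i(d)^Ts|\le\kappa\|d-\dbar\|\max_{j\in B\cup\{i\}}\|H_j(d)s\|.
\]
\end{lemma}
\begin{proof}
Let $J=B\cup\{i\}$. Choose $\bar\alpha\in\R^J$ with $\bar\alpha_i=1$ and $\sum_{j\in J}\bar\alpha_jh_j(\dbar)\in W_I(\dbar)^\perp$. Put
\[
U(d)=\{u\in W_I(d):H_j(d)u=0\text{ for all }j\in J\}.
\]
Let $T(d)$ have the columns $\Pi_{U(d)}h_j(d)=\Pi_{U(d)}b_j(d)$, $j\in J$. It is smooth by (F1) and (F2). Its rank is the increase in rank when the rows $b_j(d)^T$, $j\in J$, are appended to the rows of $G(d)$ that define $U(d)$. By (F2) this is constant near $\dbar$.

Since $T(\dbar)\bar\alpha=0$, (F1) gives $\alpha(d)=\bar\alpha+O(\|d-\dbar\|)$ with $T(d)\alpha(d)=0$. The vector $\xi(d)=\sum_{j\in J}\alpha_j(d)h_j(d)$ is then orthogonal to $U(d)$. Also $\Pi_{W_I(d)}\xi(d)=O(\|d-\dbar\|)$, because this expression vanishes at $\dbar$. For $s$ as in the statement, $s-\Pi_{U(d)}s$ lies in $W_I(d)$, and so
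\[
\alpha_i(d)\,h_i(d)^Ts=\xi(d)^Ts=\big(\Pi_{W_I(d)}\xi(d)\big)^T\big(s-\Pi_{U(d)}s\big).
\]
By (F1), the last factor is $O(\max_{j\in J}\|H_j(d)s\|)$. The claim follows since $\alpha_i(d)\to1$.
\end{proof}

\subsection{An Error Bound}\label{sec:eb}

For $\beta\in\R^{M+1}$ define
\[
S(d,\beta)=\{z:p_i(z,d)\le\beta_i,\ i=0,\dots,M\},\qquad
\eta(d,\beta)=\max_i\,(p_i(\zbar,d)-\beta_i)_+.
\]
The error bounds of~\cite{LuoLuo,WangPang} fix the system and let the point vary. We fix the point and let the system vary. The exponent is then always one.

\begin{lemma}\label{lem:eb}
There are $\kappa,\epsilon>0$ such that, whenever $S(d,\beta)\ne\emptyset$ and $t:=\eta(d,\beta)+\|d-\dbar\|\le\epsilon$,
\[
\dist(\zbar,S(d,\beta))\le\kappa t.
\]
\end{lemma}
\begin{proof}
Suppose not. Then there is a sequence of pairs $(d,\beta)$ with $0<t\to0$ for which the point $\zbar+u$ of $S(d,\beta)$ nearest to $\zbar$ satisfies $\|u\|/t\to\infty$. We omit the sequence index and the argument $d$, and construct a nearer point. Write
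\[
\varphi_i(x)=p_i(\zbar+x,d)-\beta_i=f_i+h_i^Tx+\half x^TH_ix,\qquad \omega_i=(u^TH_iu)^{1/2}.
\]
Then $f_i\le t$ and $\|H_iu\|=O(\omega_i)$.

Pass to a subsequence on which the active set $\mathcal A=\{i:\varphi_i(u)=0\}$ and the ordering of the $\omega_i$ are fixed, and on which each ratio below is either bounded or tends to infinity. Partition $\mathcal A$ into
\begin{align*}
I_2&=\{i\in\mathcal A:(\omega_i^2+|f_i|)/t\to\infty\},\\
I_1&=\{i\in\mathcal A\setminus I_2:\omega_i/t\to\infty\},\\
I_0&=\mathcal A\setminus(I_1\cup I_2).
\end{align*}
From $\varphi_i(u)=0$ and $b_i=h_i-H_i\zbar$ we obtain
\begin{equation}\label{small}
h_i^Tu=O(t)\quad(i\in I_0\cup I_1),\qquad H_iu=O(t),\quad b_i^Tu=O(t)\quad(i\in I_0).
\end{equation}

Next we select a basis greedily by weight, a device familiar from the analysis of scaled normal equations~\cite{MOT}. Start with $B=\emptyset$ and scan $I_1$ in order of nondecreasing $\omega_i$. Add $i$ to $B$ if
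\[
h_i(\dbar)\notin W_{I_0}(\dbar)^\perp+\operatorname{span}\{h_j(\dbar):j\in B\}.
\]
Let $A(d)$ consist of the rows that define $W_{I_0}(d)$ and the rows $h_j(d)^T$, $j\in B$. The first group has constant rank by (F2). At $\dbar$ the second group raises the rank by $|B|$, which is the largest possible increase. Hence $A(d)$ has constant rank near $\dbar$. Define
\[
s=\Pi_{\ker A(d)}u,\qquad x=u-s,\qquad u'=u-\half s=\half(u+x).
\]
By~\eqref{small} and (F1), $\|x\|=O(t)$. We claim that eventually $\varphi_i(u')\le0$ for all $i\in\mathcal A$.

Let $i\in I_0$. Since $s\in W_{I_0}(d)$, we have $\varphi_i(u')=\varphi_i(u)=0$.

Let $i\in I_1$. If $i\in B$, then $h_i^Ts=0$. Otherwise apply Lemma~\ref{lem:dep} with $I_0$ and the members of $B$ scanned before $i$. For these members $j$, and for $j=i$, we have $\|H_js\|=O(\omega_j+t)=O(\omega_i)$. In both cases $h_i^Ts=O(t\omega_i)=o(\omega_i^2)$. Moreover $(u')^TH_iu'\le\frac14(\omega_i+O(t))^2$. Hence
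\[
\varphi_i(u')=-\half h_i^Ts+\half\big((u')^TH_iu'-\omega_i^2\big)\le\big(-\tfrac38+o(1)\big)\omega_i^2<0.
\]

Let $i\in I_2$. Since $f_i\le t$, we have $\varphi_i(x)\le-|f_i|+O(t)$. Also $s^TH_is\ge\half\omega_i^2-x^TH_ix$. The midpoint identity for a quadratic gives
\[
\varphi_i(u')=\half\varphi_i(u)+\half\varphi_i(x)-\tfrac18s^TH_is\le-\half|f_i|-\tfrac1{16}\omega_i^2+O(t)<0.
\]
This proves the claim.

Fix a member of the sequence for which the claim holds and $\|x\|<\|u\|$, so that $\|u'\|<\|u\|$. Move a short distance from $u$ towards $u'$. The active constraints remain satisfied by convexity, the others remain satisfied by continuity, and the norm decreases. This contradicts the choice of $u$.
\end{proof}

\subsection{Stability of Minimizers}\label{sec:sol}

\begin{theorem}\label{thm:stab}
Suppose Assumption~\ref{as:convex} holds, $\dbar$ is regular and $\zbar\in Z(\dbar)$. Suppose also that either
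\begin{enumerate}[(a)]
\item the origin is feasible for all $d$ near $\dbar$, with the same active constraints, or
\item problem~\eqref{form} has a multiplier at $\dbar$.
\end{enumerate}
Then $\dist(\zbar,Z(d))=O(\|d-\dbar\|)$ for all $d$ near $\dbar$ with $Z(d)\ne\emptyset$.
\end{theorem}
\begin{proof}
We first find an index set $J$ and $\lambda\ge0$ such that, with $L=p_0+\sum_{i\ge1}\lambda_ip_i$,
\begin{subequations}\label{face}
\begin{align}
&\text{for $d$ near $\dbar$, every feasible point of~\eqref{form} lies in }W_J(d),\label{face.a}\\
&L(z,\dbar)\ge\vhat(\dbar)\quad\text{for all }z\in W_J(\dbar).\label{face.b}
\end{align}
\end{subequations}
In case (b), take $J=\emptyset$ and the given multiplier.

In case (a) we use facial reduction~\cite{BW}. Let $I$ index the constraints active at the origin. Let $J\subseteq I$ index those that are active at every feasible point for $\dbar$. Suppose $z$ is feasible for $d$. For $i\in I$ we have $b_i(d)^Tz\le-\half z^TH_i(d)z$. Thus either $b_i(d)^Tz<0$, or both $b_i(d)^Tz=0$ and $H_i(d)z=0$. By (F2) there is a $z'$ such that $G(\dbar)z'$ has the same signs as $G(d)z$. A small positive multiple of $z'$ is feasible for $\dbar$, and strictly satisfies every constraint $i\in I$ with $b_i(d)^Tz<0$. No such $i$ can belong to $J$, which proves~\eqref{face.a}.

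It follows that the feasible set for $\dbar$ is $\{z\in W_J(\dbar):p_i(z,\dbar)\le0,\ i\ge1,\ i\notin J\}$. Each of these inequalities is strict at some feasible point, so all are strict at an average of such points. The Slater condition thus holds on $W_J(\dbar)$, and it yields~\eqref{face.b} with $\lambda_i=0$ for $i\in J$.

We now treat both cases together. Let $t=\|d-\dbar\|>0$ be small. If $z$ is feasible for $d$ and $\|z-\zbar\|\le1$, then~\eqref{face.a} and (F1) show that $\tilde z=\Pi_{W_J(\dbar)}z$ is within $O(t)$ of $z$. Hence, for a constant $K$ independent of $z$ and $d$,
\begin{equation}\label{lower}
p_0(z,d)\ge L(z,d)\ge L(\tilde z,\dbar)-Kt\ge\vhat(\dbar)-Kt.
\end{equation}
Suppose $Z(d)\ne\emptyset$. Set $\beta_i=0$ for $i\ge1$ and
\[
\beta_0=\max\{\vhat(d),\ \vhat(\dbar)-(K+1)t\}.
\]
Then $S(d,\beta)\supseteq Z(d)$ and $\eta(d,\beta)=O(t)$. Lemma~\ref{lem:eb} gives $z\in S(d,\beta)$ with $\|z-\zbar\|=O(t)$. For small $t$, inequality~\eqref{lower} applies to $z$ and gives $\beta_0\ge\vhat(\dbar)-Kt$. This forces $\beta_0=\vhat(d)$, and so $z\in Z(d)$.
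\end{proof}

\begin{remark}
The conclusion is known as inner calmness~\cite{BGO} of $Z$ relative to its domain. If only the $\gamma_i$ depend on $d$, then $G$ is constant and every $\dbar$ is regular. Thus, under right-hand side perturbations, the solution map of any convex QCQP that has a multiplier is inner calm at each of its minimizers.
\end{remark}

\section{Size of Formulations without Cones}\label{sec:size}

Call $\dbar\in\setD_f$ \emph{steep} if $|v(d)-v(\dbar)|/\|d-\dbar\|\to\infty$ along some sequence $d\to\dbar$ in $\setD_f$. Given a formulation, let $\setP$ be the finite set consisting of the minors of $G$ and the polynomials $\gamma_i$, omitting those that vanish identically. Since $G$ has $N$ columns, every member of $\setP$ has degree at most $Nk$.

\begin{lemma}\label{lem:steep}
Suppose Assumptions~\ref{as:convex}--\ref{as:hom} hold. Let $\psi$ be a polynomial map that sends a nonempty open set $\Omega$ to steep data. Then $\pi\circ\psi\equiv0$ for some $\pi\in\setP$.
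\end{lemma}
\begin{proof}
Suppose no member of $\setP$ vanishes at $\dbar\in\setD_f$. Then $\dbar$ is regular and the signs of the $\gamma_i$ are constant near $\dbar$. By Assumption~\ref{as:hom}, Theorem~\ref{thm:stab} applies at any $\zbar\in Z(\dbar)$. For $d\in\setD_f$ near $\dbar$ it gives $z\in Z(d)$ with $\|z-\zbar\|=O(\|d-\dbar\|)$. Therefore
\[
|v(d)-v(\dbar)|=|R(d,z)-R(\dbar,\zbar)|=O(\|d-\dbar\|),
\]
and $\dbar$ is not steep. It follows that the polynomial $\prod_{\pi\in\setP}\pi\circ\psi$ vanishes on $\Omega$. It is then the zero polynomial, and so is one of its factors.
\end{proof}

\subsection{Varying Right-Hand Sides}

In MPC the matrices are often fixed and only constant terms change between instances. This case is already hard. For $m\ge2$ and $d\in\R^m$, consider
\begin{equation}\label{roots}
\min_{y\in\R^m}\;\half\|y\|^2-y_m\quad\text{s.t.}\quad y_i^2\le d_i\ \ (i<m),\qquad y_m^2-\sum_{i<m}y_i+d_m\le0.
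\end{equation}

\begin{theorem}\label{thm:roots}
Let $\setD$ be any open set that contains a point with $d_1,\dots,d_{m-1}>0$ and $d_m=\sum_{i<m}\sqrt{d_i}$. Every formulation of~\eqref{roots} on $\setD$ has $Nk\ge2^{m-1}$.
\end{theorem}
\begin{proof}
For $\rho\in\R^{m-1}$ let $\psi(\rho)=(\rho_1^2,\dots,\rho_{m-1}^2,\sum_i\rho_i)$, and let $\Omega=\{\rho>0:\psi(\rho)\in\setD\}$. For $\rho\in\Omega$, the only feasible point at $\psi(\rho)$ is $(\rho,0)$. If $d_m$ is lowered by $t>0$, then $(\rho,\sqrt t)$ is feasible and $v$ decreases by at least $\sqrt t-t/2$. Hence $\psi(\rho)$ is steep.

Take $\pi\in\setP$ from Lemma~\ref{lem:steep}. Changing the signs of the $\rho_i$ in the identity $\pi\circ\psi\equiv0$ gives
\[
\pi\big(\rho_1^2,\dots,\rho_{m-1}^2,\ \pm\rho_1\pm\dots\pm\rho_{m-1}\big)=0
\]
for all $\rho$ and all choices of signs. Choose $\rho$ so that the $2^{m-1}$ signed sums are distinct and the leading coefficient of $\pi$ in $d_m$ is nonzero at $(\rho_1^2,\dots,\rho_{m-1}^2)$. Then $\pi(\rho_1^2,\dots,\rho_{m-1}^2,\cdot)$ is a nonzero polynomial with $2^{m-1}$ distinct roots. Hence $Nk\ge\deg\pi\ge2^{m-1}$.
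\end{proof}

For the same family, the SOCP~\eqref{hsocp} has size $m+1$ and is valid for all $d$.

Polynomials of high degree can be cheap to evaluate, so one may ask whether a large $k$ is really costly. Shub and Smale~\cite{SS} conjectured that a nonzero polynomial computed from $1$ and one indeterminate by $\ell$ additions, subtractions and multiplications has at most $(1+\ell)^{O(1)}$ integer roots.

\begin{corollary}
In Theorem~\ref{thm:roots}, suppose all coefficients of the formulation are computed from $1$ and $d$ by $\ell$ additions, subtractions and multiplications. If the Shub--Smale conjecture holds, then $N+\ell\ge2^{\Omega(m)}$.
\end{corollary}
\begin{proof}
We may take $k=2^\ell$. The conditions on $\rho$ in the preceding proof say that a nonzero polynomial of degree at most $E=2Nk+4^m$ does not vanish at $\rho$. They are therefore met by some $\rho\in\{0,\dots,E\}^{m-1}$, which can be computed from $1$ in $O(m\log E)$ operations. A minor of $G$ can be computed from its entries in $N^{O(1)}$ operations without division~\cite{Berk}. Thus $\pi(\rho_1^2,\dots,\rho_{m-1}^2,\cdot)$ is nonzero, has $2^{m-1}$ distinct integer roots, and is computed in $(N+\ell+m)^{O(1)}$ operations.
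\end{proof}

\subsection{General Ellipsoids}

Now let $1\le m\le n$, and let $d$ list all coefficients of the $m$ constraints. Define the set $\setT$ of \emph{touching} data by the conditions that all $P_i\succ0$ and, for some $\ybar$ and some $\lambda>0$,
\[
q_i(\ybar,d)=0\quad(i=1,\dots,m),\qquad\sum_i\lambda_i\nabla q_i(\ybar,d)=0.
\]
For such data $\sum_i\lambda_iq_i$ is strictly convex with minimum $0$ at $\ybar$, so $\ybar$ is the only feasible point.

We use the following result~\cite[\S3]{Nie}; see also~\cite[Chapter~13]{GKZ}. Homogenize $q_1,\dots,q_m$ to quadratic forms in $n+1$ variables. Consider the complex data for which these forms have a common nonzero complex root at which their gradients are linearly dependent. These data form a hypersurface. Its reduced defining polynomial $\Delta$, the \emph{discriminant}, can be taken real and has degree
\begin{equation}\label{degree}
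D=m\,2^{m-1}\binom{n+1}{m}.
\end{equation}
By Euler's identity for forms, $\Delta$ vanishes on $\setT$.

Let $\psi$ be the polynomial map that sends $(\ybar,P_1,\dots,P_m,u_1,\dots,u_{m-1},\lambda_1,\dots,\lambda_{m-1})$ to the coefficients of
\begin{equation}\label{param}
q_i(y)=\half(y-\ybar)^TP_i(y-\ybar)+u_i^T(y-\ybar),\qquad\text{where }u_m=-\sum_{i<m}\lambda_iu_i.
\end{equation}
Then $\setT$ is the image of the parameters with $P_i\succ0$ and $\lambda_i>0$.

\begin{lemma}\label{lem:deg}
A nonzero polynomial $\pi$ with $\pi\circ\psi\equiv0$ has degree at least $D$.
\end{lemma}
\begin{proof}
The identity also holds for complex parameters. Suppose $\Delta(d)=0$. Let $(x_0,x)$ be a common root, with $x_0$ the homogenizing coordinate, at which the gradients have a dependency $\lambda\ne0$. If $x_0\ne0$ and $\lambda_m\ne0$, scale both to one. Expanding the $q_i$ about $x$ gives~\eqref{param}, so $\pi(d)=0$. In general, $x_0\ne0$ and $\lambda_m\neq0$ can be arranged by invertible linear changes of the variables and of the list of forms that are arbitrarily close to the identity. Hence $\pi(d)=0$ by continuity. By the Nullstellensatz, $\Delta$ divides $\pi$.
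\end{proof}

\begin{theorem}\label{thm:ell}
Let $\setD$ be any open set that meets $\setT$. Every formulation of~\eqref{qcqp} on $\setD$ has $Nk\ge D$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of parameters with $P_i\succ0$ and $\lambda_i>0$ that $\psi$ maps into $\setD$, and for which $u_1,\dots,u_{m-1},\nabla g(\ybar)$ are linearly independent. Since $m\le n$ and $C$ is invertible, independence fails only on a proper algebraic subset. Thus $\Omega$ is open and nonempty.

Let $\dbar\in\psi(\Omega)$. Choose $x$ orthogonal to all $u_i$ with $\nabla g(\ybar)^Tx<0$, and scale it so that $x^TP_ix\le2$ for all $i$. Let $e$ be the direction in the data that raises every $r_i$ by one. For $t>0$, the point $\ybar+\sqrt t\,x$ is feasible at $\dbar-te$. Hence
\[
v(\dbar-te)\le v(\dbar)+\sqrt t\,\nabla g(\ybar)^Tx+O(t),
\]
and $\dbar$ is steep. Lemmas~\ref{lem:steep} and~\ref{lem:deg} give a member of $\setP$ of degree at least $D$.
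\end{proof}

For two ellipsoids and coefficients that are affine in the data, Theorem~\ref{thm:ell} already requires $2n(n+1)$ variables. For $m=n$ it requires size $n(n+1)2^{n-1}$.

\begin{remark}
Theorems~\ref{thm:roots} and~\ref{thm:ell} are not sensitive to the details of the model.
\begin{enumerate}[(i)]
\item A feasible point given by polynomials of degree at most $k$ can be translated to the origin. This at most triples $k$.
\item For rational coefficients, multiply each $p_i$ by the square of a common denominator that does not vanish on $\setD$.
\item Suppose the formulation is selected by finitely many sign tests on nonzero polynomials whose degrees are below the stated bound. None of them vanishes identically on $\psi(\Omega)$. The selection is therefore constant near some point of $\psi(\Omega)$, and the theorems apply there.
\item In Assumption~\ref{as:exact}, the equality $R(d,z)=v(d)$ is needed only for strictly feasible data. Both proofs approach $\dbar$ through such data, with compact feasible sets that shrink to a point. Thus $v(d)\to v(\dbar)$, and the estimate $v(d)=R(\dbar,\zbar)+O(\|d-\dbar\|)$ still contradicts steepness.
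\end{enumerate}
\end{remark}

\subsection{A Matching Formulation}

Theorem~\ref{thm:ell} holds on arbitrarily small sets $\setD$, and on such sets it is nearly sharp. The construction is an exact penalty method~\cite{Bert} in which the discriminant sets the weight of the objective. For a constant $\Theta>0$, consider
\begin{equation}\label{upper}
\min_{y,\tau}\;\Delta(d)^2g(y)-\tau\quad\text{s.t.}\quad q_i(y,d)\le\Theta-\tau\ \ (i=1,\dots,m),\qquad\tau\le\Theta.
\end{equation}

\begin{theorem}\label{thm:upper}
Every open set that meets $\setT$ has an open subset, also meeting $\setT$, on which~\eqref{upper} is a formulation of size at most $2(n+1)D$ for a suitable $\Theta$. It satisfies both parts of Assumption~\ref{as:hom}. Its minimizers have $\tau=\Theta$ exactly when~\eqref{qcqp} is feasible, and then $y$ solves~\eqref{qcqp}.
\end{theorem}
\begin{proof}
Take $\Omega$ and $e$ from the proof of Theorem~\ref{thm:ell}, and let $\dbar\in\psi(\Omega)$. For $d$ near $\dbar$, define $\delta(d)=\min_y\max_iq_i(y,d)$. By strong convexity the minimizer $y(d)$ is unique and continuous in $d$. Problem~\eqref{qcqp} is feasible exactly when $\delta(d)\le0$, and $\delta(\dbar)=0$.

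We first compare $\delta$ with $\Delta$. Optimality of $y(d)$ gives a vector $\lambda(d)$ in the unit simplex, supported on the maximizing indices, with $\sum_i\lambda_i(d)\nabla q_i(y(d),d)=0$. Every limit point of $\lambda(d)$ as $d\to\dbar$ is a dependency among $u_1,\dots,u_m$. These vectors have rank $m-1$, so the dependency is unique up to scale and has positive entries. Thus $\lambda(d)>0$ near $\dbar$. It follows that $d-\delta(d)e\in\setT$, and hence
\begin{equation}\label{shift}
\Delta(d-\delta(d)e)=0\qquad\text{for all $d$ near }\dbar.
\end{equation}
The derivative $\Delta'$ of $\Delta$ along $e$ is not identically zero, since otherwise~\eqref{shift} would make $\Delta$ vanish on an open set. Its degree is less than $D$. By Lemma~\ref{lem:deg} we can therefore choose $\dbar\in\psi(\Omega)$ with $\Delta'(\dbar)\ne0$. The mean value theorem and~\eqref{shift} then give $\kappa_1,\kappa_2>0$ such that, near $\dbar$,
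\begin{equation}\label{compare}
\kappa_1|\delta(d)|\le|\Delta(d)|\le\kappa_2|\delta(d)|.
\end{equation}

Choose $\Theta>0$ larger than every $r_i$ near $\dbar$, and write $\sigma=\Theta-\tau\ge0$. The origin is strictly feasible in~\eqref{upper}, and the feasible level sets are compact. Hence minimizers and multipliers exist. There are three cases.

If $\delta(d)>0$, every feasible point of~\eqref{upper} has $\sigma>0$.

If $\delta(d)=0$, then $\Delta(d)=0$ and a minimizer has $\sigma=0$. Its component $y$ is the only feasible point of~\eqref{qcqp}.

If $\delta(d)<0$, then $y(d)$ is a Slater point of~\eqref{qcqp}. Let $\nu$ be the sum of the entries of a multiplier of~\eqref{qcqp}. Evaluating the Lagrangian at $y(d)$ gives $\nu|\delta(d)|\le g(y(d))-\min_{\R^n}g$. By~\eqref{compare}, $\Delta(d)^2\nu=O(|\delta(d)|)$, which is less than one near $\dbar$. Every feasible point of~\eqref{upper} satisfies $g(y)+\nu\sigma\ge v(d)$, and so
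\[
\Delta(d)^2g(y)+\sigma\ge\Delta(d)^2v(d)+\big(1-\Delta(d)^2\nu\big)\sigma.
\]
The value $\Delta(d)^2v(d)$ is attained at the solution of~\eqref{qcqp} with $\sigma=0$, and $\Delta(d)\ne0$ by~\eqref{compare}. Hence every minimizer has $\sigma=0$ and $g(y)=v(d)$.

Thus Assumptions~\ref{as:convex}--\ref{as:hom} hold with $R=g(y)$, $N=n+1$ and $k=2D$.
\end{proof}

\section{Examples}\label{sec:ex}

Three examples show the role of the hypotheses.

In the first example, minimize $-z$ subject to $z^2\le d$. The point $\dbar=0$ is regular, but the minimizer is $\sqrt d$. There is no multiplier at $\dbar$, and the origin is infeasible for $d<0$. So conditions (a) and (b) of Theorem~\ref{thm:stab} cannot both be dropped.

In the second example, minimize $z_2^2-dz_1$ subject to $z_1^2\le z_2$. Conditions (a) and (b) both hold, but the minimizer has $z_1=(d/4)^{1/3}$. The point $\dbar=0$ is not regular, because $-d$ is an entry of $G$. So regularity cannot be dropped either.

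The third example shows that Lemma~\ref{lem:steep} fails if one asks only that some feasible point exist. For $d_1,d_2>0$, maximize $z_1$ subject to
\begin{gather*}
x_0\le d_2,\qquad d_2x_0'\le1,\qquad x_j^2\le x_{j-1},\quad(x_j')^2\le x_{j-1}'\quad(j=1,\dots,\ell),\\
z_1^2\le z_2,\qquad z_2^2\le x_\ell+d_1^2x_\ell'-2d_1.
\end{gather*}
With $\rho=d_2^{1/2^\ell}$, the largest value of the last right-hand side is $(\rho-d_1)^2/\rho\ge0$. The problem is therefore always feasible, and its value is $|\rho-d_1|^{1/2}\rho^{-1/4}$. This value is steep along the curve $d_2=d_1^{2^\ell}$, which has degree $2^\ell$, although $Nk=O(\ell)$. On that curve the problem has no multiplier.

\section{Conclusions \& Future Work}\label{sec:concl}

One additional variable makes a strictly convex QP feasible at the origin, and does the same for a QCQP if second-order cones are allowed. We showed that within convex QCQPs this requires exponential size, and that guaranteeing multipliers is equally costly. For ellipsoids, the degree of the discriminant determines the local cost up to a factor $2(n+1)$. The bounds concern a single exact formulation built from the data. They do not restrict a two-phase method, whose second problem depends on the solution of the first.

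Two questions remain open. The first is whether a small formulation exists that is always feasible but has neither an explicit feasible point nor multipliers. By \S\ref{sec:ex}, our method does not decide this. The second is whether Theorem~\ref{thm:stab} has an analogue for convex polynomials of higher degree, which could carry the lower bounds over to that class.

\begin{thebibliography}{99}\small

\bibitem{YTM} Y. Ye, M. J. Todd, and S. Mizuno, ``An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm,'' \emph{Math. Oper. Res.}, vol. 19, 1994.

\bibitem{AY} E. D. Andersen and Y. Ye, ``On a homogeneous algorithm for the monotone complementarity problem,'' \emph{Math. Program.}, vol. 84, 1999.

\bibitem{ODon} B. O'Donoghue, ``Operator splitting for a homogeneous embedding of the linear complementarity problem,'' \emph{SIAM J. Optim.}, vol. 31, 2021.

\bibitem{EIQP} L. Wu, W. Xiao, and R. D. Braatz, ``EIQP: Execution-time-certified and infeasibility-detecting QP solver,'' arXiv:2502.07738, 2025.

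\bibitem{CSO} M. Cummins, M. Santamaria, and B. O'Donoghue, ``Strongly monotone central path equations for quadratic cone programs,'' arXiv:2611.18403, 2026.

\bibitem{Bemporad} A. Bemporad, ``A quadratic programming algorithm based on nonnegative least squares with applications to embedded model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.

\bibitem{Rag} A. U. Raghunathan, ``Homogeneous formulation of convex quadratic programs for infeasibility detection,'' arXiv:2112.15316, 2021.

\bibitem{Ramana} M. V. Ramana, ``An exact duality theory for semidefinite programming and its complexity implications,'' \emph{Math. Program.}, vol. 77, 1997.

\bibitem{Hu} H. Hu, ``An exact dual for second-order cone programming using only Lorentz-cone constraints,'' arXiv:2609.06757, 2026.

\bibitem{Yann} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. System Sci.}, vol. 43, 1991.

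\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.

\bibitem{LuoLuo} X.-D. Luo and Z.-Q. Luo, ``Extension of Hoffman's error bound to polynomial systems,'' \emph{SIAM J. Optim.}, vol. 4, 1994.

\bibitem{WangPang} T. Wang and J.-S. Pang, ``Global error bounds for convex quadratic inequality systems,'' \emph{Optimization}, vol. 31, 1994.

\bibitem{Bank} B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, \emph{Non-Linear Parametric Optimization}. Akademie-Verlag, 1982.

\bibitem{Klatte} D. Klatte, ``Lipschitz stability for a class of parametric optimization problems with polyhedral feasible set mapping,'' preprint, Optimization Online, 2025.

\bibitem{Robinson} S. M. Robinson, ``Generalized equations and their solutions, part II: Applications to nonlinear programming,'' \emph{Math. Program. Study}, vol. 19, 1982.

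\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{NPS} J. Nie, P. A. Parrilo, and B. Sturmfels, ``Semidefinite representation of the $k$-ellipse,'' in \emph{Algorithms in Algebraic Geometry}. Springer, 2008.

\bibitem{Nie} J. Nie, ``Discriminants and nonnegative polynomials,'' \emph{J. Symbolic Comput.}, vol. 47, 2012. arXiv:1002.2230.

\bibitem{GP} G. H. Golub and V. Pereyra, ``The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate,'' \emph{SIAM J. Numer. Anal.}, vol. 10, 1973.

\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, \emph{Oriented Matroids}, 2nd ed. Cambridge University Press, 1999.

\bibitem{MOT} R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, ``Uniform boundedness of a preconditioned normal matrix used in interior-point methods,'' \emph{SIAM J. Optim.}, vol. 15, 2004.

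\bibitem{BW} J. M. Borwein and H. Wolkowicz, ``Regularizing the abstract convex program,'' \emph{J. Math. Anal. Appl.}, vol. 83, 1981.

\bibitem{BGO} M. Benko, H. Gfrerer, and J. V. Outrata, ``Calculus for directional limiting normal cones and subdifferentials,'' \emph{Set-Valued Var. Anal.}, vol. 27, 2019.

\bibitem{SS} M. Shub and S. Smale, ``On the intractability of Hilbert's Nullstellensatz and an algebraic version of `NP $\ne$ P?','' \emph{Duke Math. J.}, vol. 81, 1995.

\bibitem{Berk} S. J. Berkowitz, ``On computing the determinant in small parallel time using a small number of processors,'' \emph{Inform. Process. Lett.}, vol. 18, 1984.

\bibitem{GKZ} I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.

\bibitem{Bert} D. P. Bertsekas, ``Necessary and sufficient conditions for a penalty method to be exact,'' \emph{Math. Program.}, vol. 9, 1975.

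\end{thebibliography}
\end{document}
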